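# Extension Complexity, Turán Numbers and the Triangle-Free Subgraph Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every linear or semidefinite extended formulation of the triangle-free subgraph polytope of $K_n$ has size $2^{\Omega(n^2)}$, even if a sufficiently small constant relative error is allowed. Listing the vertices is thus optimal up to the constant in the exponent. For a finite nonempty family of forbidden subgraphs, the same bound holds exactly when no member is bipartite. For a forbidden even cycle and $a>1$, the logarithm of the extension complexity is $O(n^a)$ if and only if the Turán number is. We deduce that composition along cliques is optimal, up to the constant in the exponent, for every large connected chordal graph. We also show that the 3-sum left open by Bendali, Mahjoub and Mailfert can, when iterated, turn descriptions of linear size into polytopes of exponential extension complexity.

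**Keywords:** triangle-free subgraph, polytope, extended formulation, Turán number, composition of polyhedra, 3-sum

## 1. Introduction

Given a graph $G=(V,E)$ and a family $\mathcal H$ of graphs, each with at least one edge, a set $T\subseteq E$ is *$\mathcal H$-free* if no subgraph of $(V,T)$ is isomorphic to a member of $\mathcal H$. Let $P_{\mathcal H}(G)$ be the convex hull of the incidence vectors of these sets. For $\mathcal H=\{K_3\}$ this is the *triangle-free subgraph polytope* $P_\Delta(G)$. In this paper we show that the smallest description of $P_\Delta(K_n)$ has size $2^{\Theta(n^2)}$, even when extra variables and semidefinite constraints are allowed. We prove the same for every finite nonempty family of non-bipartite graphs. For $C_4$, $C_6$ and $C_{10}$ we obtain the exponents $\Theta(n^{3/2})$, $\Theta(n^{4/3})$ and $\Theta(n^{6/5})$. In each case the exponent has the order of the Turán number $\mathrm{ex}(n,\mathcal H)$, the largest size of an $\mathcal H$-free edge set of $K_n$.

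Facets of $P_\Delta(G)$ were studied by Conforti et al. (1986) and Raymond (2018). Complete descriptions have been sought by composition, that is, by cutting the graph along a clique and combining descriptions of the pieces. Euler and Mahjoub (1991) treated cliques with one or two nodes. Margot (1994) developed a general method based on projection. Bendali et al. (2002) treated one kind of 3-sum and left a second kind open. Our results set limits on what such methods can achieve.

The *extension complexity* $\mathrm{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$. For a convex set $Q$, let $\mathrm{sxc}(Q)$ be the least $r$ such that $Q$ is an affine image of an affine section of the cone of real positive semidefinite (psd) matrices of order $r$. Put
$$\mathrm{sxc}_\varepsilon(P)=\min\{\mathrm{sxc}(Q)\mid P\subseteq Q\subseteq(1+\varepsilon)P\}.$$
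For our polytopes, $\mathrm{sxc}_\varepsilon\le \mathrm{sxc}\le\mathrm{xc}$, and $\mathrm{xc}$ is at most the number of vertices.

Rothvoß (2013) showed by counting that some 0–1 polytopes have extension complexity exponential in their dimension. Bounds for explicit polytopes were obtained by Fiorini et al. (2015), Lee et al. (2015) and Göös et al. (2018). Exponential semidefinite bounds are recent (OpenAI, 2026; Kothari and Lin, 2026). The closest result to ours is in arXiv:2612.35578 (2026): there are bounded-degree graphs on $N$ nodes whose stable set polytopes have $\mathrm{sxc}=2^{\Omega(N)}$. Subdividing each edge twice and adding a universal node gives $\mathrm{sxc}(P_\Delta(K_n))=2^{\Omega(n)}$.

To reach the exponent $n^2$, a constant fraction of the edges of $K_n$ must act as nodes of a hard stable set instance. An arbitrary instance will not fit. There are $2^{\Omega(n^2\log n)}$ cubic graphs on $\Theta(n^2)$ nodes, but at most $3^{n^2}$ ways of fixing some variables to 0 or 1. We therefore first find an expander that the forbidden subgraphs can realize, and then build a hard instance over it.

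Section 2 constructs hard instances over any bounded-degree expander. Section 3 treats non-bipartite families and Section 4 even cycles. Section 5 gives the consequences for composition, and Section 6 discusses what remains open.

We end this section with notation and standard facts. We write $H\to G$ if there is a homomorphism from $H$ to $G$. A *core* is a graph whose endomorphisms are all automorphisms. Every graph is homomorphically equivalent to a core. The blow-up $G(t)$ replaces each node by $t$ copies and each edge by $K_{t,t}$. The Cartesian product is denoted by $\square$.

A *$(\Delta,h)$-expander* is a graph of maximum degree at most $\Delta$ in which $|\delta(U)|\ge h|U|$ for every set $U$ of at most half the nodes. Here $\delta(U)$ is the set of edges leaving $U$. By Cheeger's inequalities, the best $h$ and the second smallest Laplacian eigenvalue $\lambda_2$ satisfy $h^2/(2\Delta)\le\lambda_2\le 2h$. For some absolute $h>0$, there are $(3,h)$-expanders of every large even order (see Hoory et al., 2006).

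The *psd rank* of a matrix is the least order of psd matrices $A(x),B(y)$ such that its $(x,y)$ entry is $\mathrm{Tr}(A(x)B(y))$. Any matrix of slacks of points of $Q$ in inequalities valid for $Q$ has psd rank at most $\mathrm{sxc}(Q)+1$. This is the *factorization theorem* (Gouveia et al., 2013; Fiorini et al., 2015). The norm $\|\cdot\|$ is the Frobenius norm.

## 2. Structural properties

### 2.1. Stable sets and hosts

For a graph $L$ and $W\subseteq V(L)$, let $\alpha(W)$ be the largest size of a stable subset of $W$. For $N>0$, let $\rho_N(L)$ be the psd rank of the matrix
$$\alpha(W)+N-|S\cap W|,\qquad S\text{ stable},\quad W\subseteq V(L).\tag{1}$$
An *odd subdivision* replaces every edge by a path of odd length. The next lemma rests on an observation of Poljak (1974).

**Lemma 2.1.** *If $L'$ is an odd subdivision of $L$, then $\rho_N(L')\ge\rho_N(L)$.*

**Proof:** Let $I$ be the set of new nodes. Every stable set of $L$ extends to one of $L'$ by adding $|I|/2$ nodes of $I$. Conversely, a stable set of $L'$ contains at most half the inner nodes of each path, and fewer if it contains both ends. Hence $\alpha_{L'}(W\cup I)=\alpha_L(W)+|I|/2$. So the matrix (1) of $L$ is a submatrix of that of $L'$. ∎

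**Definition 2.1.** A *host* of $L$ is a graph $\Gamma$ with $V(L)\subseteq E(\Gamma)$. The edges in $V(L)$ are *variable*, and the set $F$ of the other edges is *fixed*. For $S\subseteq V(L)$, let $\Gamma_S=(V(\Gamma),F\cup S)$.

In the following lemma, blow-ups turn homomorphisms into subgraphs, as in Alon et al. (2009).

**Lemma 2.2.** *Let $\mathcal H$ be a finite family and $J$ a graph. Let $L$ have at most $CN$ nodes and at most $CN$ edges. Let $\Gamma$ be a host of $L$ such that $\Gamma_{\{u,v\}}$ contains a copy $J_{uv}$ of $J$ for every $uv\in E(L)$. Suppose that either*

*(i) $J$ is a cycle, $\mathcal H=\{J\}$, and $\Gamma_S$ is $J$-free for every stable $S$; or*

*(ii) some member of $\mathcal H$ maps to $J$, and no member maps to $\Gamma_S$ for any stable $S$.*

*Then there are $t$ and $\varepsilon>0$, depending only on $\mathcal H,J,C$, with $t=1$ in case (i), such that $\mathrm{sxc}_\varepsilon(P_{\mathcal H}(G))\ge\rho_N(L)-1$ for every graph $G$ containing $\Gamma(t)$.*

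**Proof:** Let $T$ be an $\mathcal H$-free edge set of $G$. Choose one copy of each node of $\Gamma$, independently and uniformly. Let $T^*$ be the set of edges of $\Gamma$ whose chosen copy lies in $T$. The probability $p(e)$ that $e\in T^*$ is a linear function of the incidence vector of $T$.

For suitable $t$, each event $E(J_{uv})\subseteq T^*$ has probability at most $1/(2C)$. In case (i) the probability is zero. In case (ii) we use a theorem of Erdős (1964): for fixed $j,k,\eta>0$ and large $t$, a subset of $\{1,\dots,t\}^j$ of density at least $\eta$ contains a product of $j$ sets of size $k$. A larger probability would thus put $J(k)$ inside $T$, and for large $k$ this graph contains a member of $\mathcal H$.

For $f\in F$, let $\mu(f)$ be the number of copies $J_{uv}$ containing $f$. If both ends of $uv\in E(L)$ lie in $T^*$, then either $E(J_{uv})\subseteq T^*$ or a fixed edge of $J_{uv}$ is missing from $T^*$. Deleting one end of each such $uv$ leaves a stable set. Therefore
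$$|T^*\cap W|\le\alpha(W)+|\{uv\mid E(J_{uv})\subseteq T^*\}|+\mu(F\setminus T^*).$$
Taking expectations shows that
$$\sum_{e\in W}p(e)+\sum_{f\in F}\mu(f)p(f)\le\alpha(W)+\mu(F)+N/2\tag{2}$$
is valid for $P_{\mathcal H}(G)$. The right-hand side is at most $(C+C|E(J)|+\frac12)N$. So for a small constant $\varepsilon$, inequality (2) with $N$ in place of $N/2$ is valid for $(1+\varepsilon)P_{\mathcal H}(G)$.

If $S$ is stable, then $\Gamma_S(t)$ is $\mathcal H$-free, and its slack in this inequality is the entry (1). The factorization theorem completes the proof. ∎

### 2.2. Lifting

The next lemma is a lifting theorem in the sense of Lee et al. (2015), with blocks of constant size. Exponential bounds of this type appear in the 2026 papers cited above, and we claim no priority for it. We prove the form that we need.

Write $z^I=\prod_{i\in I}z_i$. For $x=(x_1,\dots,x_m)\in(\{\pm1\}^b)^m$ and $y\in\{1,\dots,b\}^m$, let $x_y=(x_{1,y_1},\dots,x_{m,y_m})$.

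**Lemma 2.3.** *For every $\gamma>0$ there is an integer $b$ with the following property. Let $f:\{\pm1\}^m\to[0,M]$. Suppose that a linear functional $\Lambda$ on the functions on $\{\pm1\}^m$ satisfies $\Lambda(f)\le-1$, $|\Lambda(z^I)|\le1$ for all $I$, and $\Lambda(p^2)\ge0$ whenever $\deg p\le\gamma m$. Then the matrix $(f(x_y))_{x,y}$ has psd rank at least $2^m/M$.*

**Proof:** Let $\lambda=16^{1/\gamma}$ and $b=\lceil\lambda^4\rceil$. Suppose $f(x_y)=\mathrm{Tr}(A(x)B(y))$ with psd matrices of least order $r$.

*Claim 1* (cf. Briët et al., 2015). We may assume that $\mathrm{Tr}A(x)\le r$ and $\mathrm{Tr}B(y)\le M$ for all $x,y$.

*Proof:* By minimality, the ranges of the $A(x)$ span $\mathbb R^r$. Take a convex combination of the $A(x)$ with largest determinant, and change basis so that it is the identity $I_r$. Then $\mathrm{Tr}B(y)$ is an average of values of $f$. Also, the derivative of $\log\det((1-s)I_r+sA(x))$ at $s=0$ is $\mathrm{Tr}A(x)-r$, and it cannot be positive. □

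*Claim 2* (see Ando, 1988). For psd matrices $P,P'$ we have $\|(\sqrt P-\sqrt{P'})^2\|\le\|P-P'\|$.

*Proof:* Let $u$ be a unit eigenvector of $\sqrt P-\sqrt{P'}$ with eigenvalue $\theta$. Then $u^\top(P-P')u=\theta\,u^\top(\sqrt P+\sqrt{P'})u$, which has absolute value at least $\theta^2$. Square this and sum over an orthonormal eigenbasis. □

Define matrices $\Pi_0=I_r$ and $\Pi_i=\binom{\Pi_{i-1}}{(z_i/\lambda)\Pi_{i-1}}$. With $x,y$ uniformly random, we construct psd matrices $\Phi_i$ of order $2^ir$, depending only on $y_1,\dots,y_i,x_{i+1},\dots,x_m$, such that
$$\mathbb E\big[A(x)\mid x_{l,y_l}=z_l\ (l\le i),\ x_{i+1},\dots,x_m\big]=\Pi_i^\top\Phi_i\Pi_i,\qquad \mathbb E\|\Phi_i\|^2\le2^ir^2.\tag{3}$$
The identity is required for every fixed $y$ and $z$.

Start with $\Phi_0=A(x)$. Given $\Phi_{i-1}$, fix all its arguments except $x_i$. Let $F_0=\mathbb E_{x_i}\Phi_{i-1}$ and $F_j=\mathbb E_{x_i}[x_{i,j}\Phi_{i-1}]$. For $y_i=j$, the averages of $\Phi_{i-1}$ given $x_{i,j}=\pm1$ are the psd matrices $F_0\pm F_j$. Define symmetric matrices $U,V$ by $U\pm V=\sqrt{F_0\pm F_j}$, and put
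$$\Phi_i=[\,U\ \ \lambda V\,]^\top[\,U\ \ \lambda V\,].$$
Since $[\,U\ \ \lambda V\,]\Pi_i=(U+z_iV)\Pi_{i-1}$, the identity in (3) follows. Moreover $U^2+V^2=F_0$, and $\|V^2\|\le\|F_j\|/2$ by Claim 2. Hence
$$\|\Phi_i\|=\|U^2+\lambda^2V^2\|\le\|F_0\|+\lambda^2\|F_j\|/2.$$
As $b\ge\lambda^4$, Parseval's identity gives
$$\mathbb E_j\|\Phi_i\|^2\le2\sum_{j=0}^b\|F_j\|^2\le2\,\mathbb E_{x_i}\|\Phi_{i-1}\|^2.$$
This proves (3).

Now fix $y$ with $\|\Phi_m\|\le2^{m/2}r$. Split $\Phi_m$ into blocks $\Phi_{I,I'}$ of order $r$, indexed by subsets of $\{1,\dots,m\}$. By (3),
$$f(z)=\sum_{I,I'}q_{I,I'}\,\lambda^{-|I|-|I'|}z^Iz^{I'},\qquad q_{I,I'}=\mathrm{Tr}(B(y)\Phi_{I,I'}).$$
The matrix $q$ is psd, and $|q_{I,I'}|\le 2^{m/2}rM$. The terms with $|I|,|I'|\le\gamma m$ therefore form a sum of squares on which $\Lambda$ is nonnegative. Bounding the other terms gives
$$1\le-\Lambda(f)\le4^m\lambda^{-\gamma m}2^{m/2}rM\le2^{-m}rM.\qquad∎$$

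### 2.3. Hard graphs over an expander

We combine expander codes (Sipser and Spielman, 1996), the parity functional of Grigoriev (2001) and Schoenebeck (2008), and the conflict graph of Feige et al. (1996). Göös et al. (2018) use the conflict graph for the same purpose.

**Theorem 2.4.** *For all $\Delta$ and $h>0$ there is $C$ with the following property. For every $(\Delta,h)$-expander $Y$ on $N\ge C$ nodes, there are a graph $L$, a map $\pi:V(L)\to V(Y)$ and a colouring $c:V(L)\to\{1,\dots,C\}$ such that*

*(i) adjacent nodes of $L$ have equal or adjacent images;*

*(ii) distinct nodes whose images are at distance at most two have distinct colours;*

*(iii) $\rho_N(L)\ge2^N$.*

*In particular, $L$ has $O(N)$ nodes and edges.*

**Proof:** Let $\mathcal L$ be the Laplacian of $Y$. By Cheeger's inequality there is a constant $\ell\ge6$ such that, with $D=(2\Delta)^\ell$, all eigenvalues of $(2\Delta I-\mathcal L)^\ell$ except the largest lie in $[0,D/200]$. This nonnegative integer matrix defines a $D$-regular bipartite multigraph $Z$ on two copies of $V(Y)$, with $M=ND$ edges. By the eigenvalue bound, a set $U$ of at most $N/100$ nodes of $Z$ spans at most
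$$D|U|^2/(4N)+D|U|/400\le D|U|/200\tag{4}$$
edges.

Choose $D$ vectors of $\mathbb F_2^{D/4}$ such that any $\lfloor D/40\rfloor$ of them are independent. This can be done greedily, since $\sum_{j\le D/40}\binom Dj<2^{D/4}$. Give each node of $Z$ a block of $D/4$ coordinates, and assign the $D$ vectors to its incident edges. There are $m=M/2$ coordinates in all. For an edge $e$, let $a_e\in\mathbb F_2^m$ consist of its two assigned vectors in the blocks of its ends, and zero elsewhere. We identify vectors with their supports, and write $a(S)=\sum_{e\in S}a_e$ and $k=M/8000$.

*Claim 1.* If $S\subseteq E(Z)$ and $|S|\le k$, then $|a(S)|\ge|S|/D$.

*Proof:* Let $U$ be the set of nodes meeting more than $D/40$ edges of $S$. Then $|U|\le80|S|/D\le N/100$. By (4), $U$ spans at most $0.4|S|$ edges. So $S$ meets at least $24|S|/D$ nodes outside $U$, and $a(S)$ is nonzero on each of their blocks. □

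There are at most $2^{M/2}$ sign vectors $(z^{a_e})_{e}$, and a Hamming ball of radius $M/10$ has fewer than $2^{M/2}$ points. So there are signs $\sigma_e$ such that every $z\in\{\pm1\}^m$ violates at least $M/10$ of the equations $z^{a_e}=\sigma_e$. Let $g(z)=\sum_e(1-\sigma_ez^{a_e})/2$ count the violations, and put $f=g-M/20$.

*Claim 2.* For large $N$, Lemma 2.3 applies to $f$ with $\gamma=1/(32000D)$.

*Proof:* Suppose that $|I|\le2\gamma m=k/(4D)$ and $I=a(S)$ with $|S|\le k$. By Claim 1, $|S|\le k/4$. Applying Claim 1 to the symmetric difference of two such sets shows that $S$ is unique. Put $\Lambda(z^I)=\prod_{e\in S}\sigma_e$ in this case, and $\Lambda(z^I)=0$ in all other cases.

On sets of size at most $\gamma m$, the relation $\Lambda(z^Iz^{I'})\ne0$ is an equivalence, again by taking symmetric differences. Within a class,
$$\Lambda(z^Iz^{I''})=\Lambda(z^Iz^{I'})\Lambda(z^{I'}z^{I''}).$$
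So the matrix $(\Lambda(z^Iz^{I'}))$ is block diagonal with psd blocks of rank one. Finally, for large $N$ we have $\Lambda(z^{a_e})=\sigma_e$ for all $e$, so $\Lambda(f)=-M/20\le-1$. □

Take $b$ from Lemma 2.3. A row index $x$ assigns to each node of $Z$ a value in $\Sigma=\{\pm1\}^{bD/4}$. Let $L_0$ have one node for each edge $e$ of $Z$ and each assignment of values in $\Sigma$ to the ends of $e$. Two nodes are adjacent if their assignments disagree somewhere.

Let $S_x$ be the stable set of nodes agreeing with $x$. Let $W_y$ be the set of nodes whose assignment satisfies the equation of their edge in the positions selected by $y$. Every stable set lies in some $S_x$, so $\alpha(W_y)\le0.9M$. Also,
$$f(x_y)=0.95M-|S_x\cap W_y|.$$
Since $N\le M/20$, this is an entry of (1) plus a nonnegative function of $y$. Hence $\rho_N(L_0)\ge2^m/M-1\ge2^N$.

Map each node of $L_0$ to the left end of its edge. Adjacent nodes then have images at distance at most $2\ell$ in $Y$. Obtain $L$ by replacing each edge with a path of length $2\ell+1$. Extend the map along a walk in $Y$, allowing pauses. This gives (i), and Lemma 2.1 gives (iii). The fibres have bounded size because $Y$ and $L_0$ have bounded degree, so a greedy colouring gives (ii). ∎

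## 3. Non-bipartite forbidden subgraphs

### 3.1. Rows and columns

We shall use $O(q)$ nodes, called rows and columns, with a sparse fixed structure on each side and $\Theta(q^2)$ variable edges between the sides. A simple form of this arrangement, with a matching on one side, is familiar from counting maximal triangle-free graphs (see Balogh and Petříčková, 2014).

**Lemma 3.1.** *For every large even $q$ there are triangle-free graphs $R$ and $K$, with $O(q)$ nodes and edges, and an induced subgraph $L'$ of $R\,\square\,K$, such that*

*(i) the nodes of $R$ (rows) are divided into main rows and link rows, and every edge joins the two kinds;*

*(ii) the nodes of $K$ (columns) have types 1, 2, 3, and adjacent columns have different types;*

*(iii) every node of $L'$ in a link row lies in a column of type 1;*

*(iv) $L'$ has $O(q^2)$ nodes and edges, and $\rho_{q^2}(L')\ge2^{q^2}$.*

**Proof:** Let $X$ be a cubic expander on $q$ nodes. The graph $Y=X\,\square\,X$ has the same $\lambda_2$ as $X$, so it is an expander with absolute parameters. Take $L,\pi,c$ from Theorem 2.4. If $\pi(u)=(i,j)$, place $u$ in the main row $(i,c(u))$ and in the column $(j,c(u))$, of type 3. Distinct nodes occupy distinct cells.

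Let $uv\in E(L)$ with $c(u)<c(v)$, and let $(r,s)$ and $(r',s')$ be the cells of $u$ and $v$. Introduce a link row $[rr']$ adjacent to $r$ and $r'$. Introduce columns $[ss']_1$ and $[ss']_2$, of types 1 and 2, forming a path $s,[ss']_1,[ss']_2,s'$ in $K$. The new row depends only on $(r,r')$, and the new columns only on $(s,s')$. By Theorem 2.4(i), only $O(q)$ such pairs occur. Both $R$ and $K$ are triangle-free.

Represent $uv$ by the following induced path of length five:
$$(r,s),\ (r,[ss']_1),\ ([rr'],[ss']_1),\ (r',[ss']_1),\ (r',[ss']_2),\ (r',s').\tag{5}$$
Let $L'$ be induced by all these cells and the cells of $V(L)$. By Lemma 2.1, it suffices to show that $L'$ is the subdivision of $L$ formed by the paths (5).

Given a main row and a pair $(s,s')$, at most one edge of $L$ has these columns and an end in this row. Indeed, the colour of the row selects one of $s,s'$, and so determines that end. Its neighbours have distinct colours, so the other end is determined too. Thus the paths (5) are internally disjoint.

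Now consider two adjacent cells of $L'$. If they share a column, one is in a link row, and its only two possible neighbours in that column lie on its own path. If they share a row, it is a main row. When both columns are new, they come from the same pair $(s,s')$, so the cells lie on one path. Otherwise one cell is a node of $L$ in column $s$ or $s'$, and the other is in a new column of $(s,s')$. The former has the colour of the row, so it is an end of the path of the latter. Hence $L'$ has no further edges. ∎

### 3.2. Rows, columns and the polytope $P_{\mathcal H}(K_n)$

**Lemma 3.2.** *A non-bipartite core with no $K_{2,3}$ minor is an odd cycle or $K_4$.*

**Proof:** It is well known that each block of a graph with no $K_{2,3}$ minor is outerplanar or equal to $K_4$. If some block is $K_4$, the graph is 4-colourable, so its core is $K_4$.

Otherwise let $g$ be the length of a shortest odd cycle. Each nontrivial block is built from an edge by repeatedly gluing a cycle along an existing edge. Each such cycle is even or has length at least $g$, so any homomorphism of one of its edges to $C_g$ extends to it. Thus every block maps to $C_g$. These maps can be matched at cut nodes by rotating $C_g$, so the core is $C_g$. ∎

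We are now ready for the main theorem.

**Theorem 3.3.** *Let $\mathcal H$ be a finite nonempty family of non-bipartite graphs. There is $\varepsilon>0$ such that, for all large $n$,*
$$\mathrm{sxc}_\varepsilon(P_{\mathcal H}(K_n))\ge2^{\varepsilon n^2}.$$

**Proof:** Take $R,K,L'$ from Lemma 3.1, and regard each cell of $L'$ as a variable edge joining its row to its column. We construct a host $\Gamma$ of $L'$ with $O(q)$ nodes that satisfies Lemma 2.2(ii). Choosing $q=\Theta(n)$ so that $\Gamma(t)\subseteq K_n$ then proves the theorem.

Call $H\in\mathcal H$ *minimal* if $H'\to H$ implies $H\to H'$ for all $H'\in\mathcal H$. As $\mathcal H$ is finite, every member receives a homomorphism from a minimal one.

*Case 1. No minimal member has a core with a $K_{2,3}$ minor.*

The odd cycles and $K_4$ are totally ordered by homomorphisms. By Lemma 3.2, all minimal members therefore have the same core $J$, and $J$ maps to every member. So it suffices to arrange that adjacent cells create a copy of $J$, and that $J\not\to\Gamma_S$ for stable $S$.

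Suppose $J=C_g$. Join the ends of each edge of $R$ and of $K$ by a fixed path of length $g-2$. Two adjacent cells complete a copy of $C_g$. Conversely, if $C_g\to\Gamma_S$, then $\Gamma_S$ has an odd cycle of length at most $g$. This cycle uses an even number of variable edges, and hence an odd number of fixed paths. If it uses one path, it uses exactly two variable edges, and these are adjacent in $L'$. If it uses three or more, then $g=3$ and it is a triangle of $R$ or $K$, which is impossible.

If $J=K_4$, take the host for $C_3$ and join a new node to all others by fixed edges.

*Case 2. The core $J$ of some minimal member has a $K_{2,3}$ minor.*

Let $K_{2,3}$ have sides $\{1,2,3\}$ and $\{4,5\}$. We first build a host $\Gamma^0$ whose nodes have these five types. Columns keep their types, main rows get type 4, and link rows get type 5. Add the following nodes, attached by fixed edges:

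- nodes $w_1,w_2,w_3$ of types 1, 2, 3, joined to all main rows;
- for each edge $ss'$ of $K$, a node of type 5 joined to $s$, $s'$ and the node $w_l$ of the remaining type;
- for each edge of $R$, two nodes of types 2 and 3, joined to both its ends.

Call a copy of $K_{2,3}$ *transversal* if it has one node of each type.

*Claim 1.* $\Gamma^0_S$ has a transversal $K_{2,3}$ if and only if $S$ is not stable.

*Proof:* Such a copy consists of a main row $r$, a node of type 5, and common neighbours of types 1, 2 and 3. If the node of type 5 comes from $ss'\in E(K)$, a copy exists exactly when $(r,s),(r,s')\in S$. If it is a link row $r'$, then by Lemma 3.1(iii), common neighbours of types 2 and 3 exist exactly when $rr'\in E(R)$. A common neighbour of type 1 is a column $s$ with $(r,s),(r',s)\in S$. These two situations are precisely the edges of $L'$. □

Let $B_1,\dots,B_5$ be the connected branch sets of a $K_{2,3}$ minor of $J$. For each edge of $K_{2,3}$, designate one edge of $J$ between the corresponding sets. Construct $\Gamma$ as follows.

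- Replace each node of $\Gamma^0$ of type $i$ by a copy of $J[B_i]$.
- Replace each edge of $\Gamma^0$ by the designated edge between the two copies.
- Add one copy of each node of $J$ outside the branch sets.
- For each edge $jj'$ of $J$ that is neither designated nor inside a branch set, join all copies of $j$ to all copies of $j'$.

Only the edges coming from cells are variable. The graph $\Gamma$ has $O(q)$ nodes and a natural homomorphism $\varphi:\Gamma\to J$. A transversal $K_{2,3}$ in $\Gamma^0_S$ gives a copy of $J$ in $\Gamma_S$.

*Claim 2.* If a member $H'$ of $\mathcal H$ maps to $\Gamma_S$, then $S$ is not stable.

*Proof:* We use cores as in Alon (2002). Since $H'\to\Gamma_S\to J$, minimality gives $J\to H'$. So there is a homomorphism $\psi:J\to\Gamma_S$. As $J$ is a core, $\varphi\psi$ is an automorphism, and we may assume that it is the identity. Each $B_i$ is connected, so $\psi$ sends it into a single copy of $J[B_i]$. The images of the designated edges now give a transversal $K_{2,3}$ in $\Gamma^0_S$, and Claim 1 applies. □

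Thus $\Gamma$ satisfies Lemma 2.2(ii) in both cases. ∎

**Corollary 3.4.** *Let $\mathcal H$ be a finite nonempty family. If no member is bipartite, then $\mathrm{xc}$ and $\mathrm{sxc}$ of $P_{\mathcal H}(K_n)$ are $2^{\Theta(n^2)}$. Otherwise both are $2^{O(n^{2-\eta})}$ for some $\eta>0$.*

**Proof:** The upper bounds follow by counting vertices. In the second case, the Kővári–Sós–Turán theorem gives $\mathrm{ex}(n,\mathcal H)=O(n^{2-2\eta})$ for some $\eta>0$. There are then only $2^{O(n^{2-2\eta}\log n)}$ vertices. ∎

## 4. Even cycles

The order of $\mathrm{ex}(n,C_{2k})$ is classical for $k=2,3,5$. To handle every $k$, we build a host inside copies of an extremal graph without knowing its structure.

**Lemma 4.1.** *For all $k\ge2$, $a>1$ and $A\ge1$ there is $\varepsilon>0$ with the following property. Let $G$ be a $C_{2k}$-free graph with $\nu\ge1/\varepsilon$ nodes and $m\ge\nu^a/A$ edges. Suppose that every subgraph on $s$ nodes has at most $Am(s/\nu)^a$ edges. Then $\mathrm{sxc}(P_{C_{2k}}(K_n))\ge2^{\varepsilon m}$ for all $n\ge\nu/\varepsilon$.*

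**Proof:** Put $d=m/\nu$. Implicit constants depend only on $k,a,A$, and $\nu$ is large. The first step is a regularization of Erdős–Simonovits type (see Füredi and Simonovits, 2013).

*Claim 1.* $G$ has a bipartite subgraph $G'$ with $\nu'=\Theta(\nu)$ nodes, $m'=\Theta(m)$ edges and all degrees $\Theta(d)$, in which $|\delta(U)|=\Omega(d|U|)$ whenever $|U|\le\nu'/2$.

*Proof:* Let $B$ consist of the $\lceil\eta\nu\rceil$ nodes of largest degree. Split the other nodes into at most $1/\eta$ sets of size at most $|B|$. Applying the hypothesis to the union of $B$ with each set shows that at most $Am(3\eta)^a/\eta$ edges meet $B$. This is at most $m/2$ for a small constant $\eta$. So $G-B$ has a bipartite subgraph with at least $m/4$ edges and maximum degree $O(d)$.

Among the subgraphs of the latter, choose $G'$ maximizing $m'/\nu'^\beta$, where $\beta=(1+a)/2$. Then
$$\tfrac14m(\nu'/\nu)^\beta\le m'\le Am(\nu'/\nu)^a,$$
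so $\nu'=\Omega(\nu)$ and $m'=\Omega(m)$. If $|U|=x\nu'$ with $x\le1/2$, maximality gives
$$|\delta(U)|\ge m'\big(1-x^\beta-(1-x)^\beta\big)\ge(1-2^{1-\beta})\,xm'.$$
Taking $|U|=1$ bounds the degrees from below. □

A red–blue colouring of $E(G')$ is *balanced* if each colour has at least $m'/4$ edges. A node is *$\theta$-mixed* if each colour appears on at least a fraction $\theta$ of its edges.

*Claim 2.* For some constant $\theta>0$, every balanced colouring has at least $\theta\nu'$ nodes that are $\theta$-mixed.

*Proof:* Suppose there are fewer. Call an edge exceptional if it has a mixed end or has the minority colour at an end. There are $O(\theta m)$ such edges. Let $U$ be the set of unmixed nodes with a red majority. The other red edges lie inside $U$, and the other blue edges lie outside $U$. For small $\theta$, both $U$ and its complement therefore have $\Omega(\nu)$ nodes, with a constant independent of $\theta$. But every edge of $\delta(U)$ is exceptional. For small $\theta$ this contradicts Claim 1. □

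A labelling of $V(G')$ *pairs* the edges $ww'$ and $ww''$ if $w',w''$ have the same label and no other neighbour of $w$ has it. Restricting $w$ to one side of $G'$ gives a matching on the set $E(G')$. So $p$ labellings give matchings $M_1,\dots,M_{2p}$.

*Claim 3.* There are $p=O(1)$ labellings such that the union of these matchings has an induced subgraph $Y$ that is a $(2p,h)$-expander on $N\ge3m'/4$ nodes, with $h=\Omega(1)$.

*Proof:* Let $q=\Theta(d)$ be the maximum degree of $G'$, and choose labels independently and uniformly from $\{1,\dots,q\}$. Fix a node $w$ and a colouring of its edges that makes it $\theta$-mixed. Two given edges at $w$ are paired with probability at least $1/(4q)$. So the expected number of red–blue pairs at $w$ is $\Omega(d)$.

Changing one label changes this number by at most two. By the bounded differences inequality, it is below half its mean with probability $2^{-\Omega(d)}$. There are at most $\nu2^q=2^{O(d)}$ choices of $w$ and the colouring. Hence some $p=O(1)$ labellings have the property that, for every choice, one of them gives $\Omega(d)$ red–blue pairs. By Claim 2, every balanced colouring is then crossed by at least $hm'$ matching edges, for a constant $h>0$.

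We finish with a standard pruning argument. Repeatedly delete a set $U$ of at most half the remaining elements that has fewer than $h|U|$ edges to the other remaining elements. If the number deleted ever reaches $m'/4$, it is at most $5m'/8$ when this first happens. That gives a balanced colouring crossed by fewer than $hm'$ edges, which is impossible. So the process stops earlier and leaves the required $Y$. □

Take $L,\pi,c$ from Theorem 2.4 for $Y$. We define a graph $\Theta$ of constant size, whose nodes we call *layers*. Start with one layer for each colour of $L$. For each pair of colours $i<i'$ and each $j\in\{0,\dots,2p\}$, add a path $P(i,i',j)$ from $i$ to $i'$. Its length is $2k+1$ if $j=0$, and $2k+2$ otherwise. For $j\ge1$, call its first inner layer *$j$-active*. The girth of $\Theta$ exceeds $2k$.

The host $\Gamma$ has a copy of $V(G')$ for each layer. Its fixed edges form internally disjoint paths of length $k-1$, called *connectors*.

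- For each edge of $\Theta$ and each node of $G'$, a connector joins the two corresponding copies.
- For each $j$-active layer, take the labelling and the side that define $M_j$. For each label, add a new *centre*. Join it by connectors to the nodes of this layer that have that label and lie on the opposite side.

Thus $\Gamma$ has $O(\nu)$ nodes.

Write $(e,l)$ for the copy of $e\in E(G')$ in layer $l$. Represent $u\in V(L)$ by the variable edge $(\pi(u),c(u))$. Let $uv\in E(L)$ with $c(u)<c(v)$, and put $e=\pi(u)$ and $e'=\pi(v)$. If $e=e'$, represent $uv$ by the copies of $e$ along $P(c(u),c(v),0)$. Otherwise choose $j$ with $ee'\in M_j$, write $P(c(u),c(v),j)=l_0,\dots,l_{2k+2}$, and represent $uv$ by
$$(e,l_0),\ (e,l_1),\ (e',l_1),\ (e',l_2),\ \dots,\ (e',l_{2k+2}).$$
These are all the variable edges.

By Theorem 2.4(ii), distinct edges of $L$ using the same path of $\Theta$ have disjoint sets $\{e,e'\}$. So the sequences are internally disjoint and form an odd subdivision $L'$ of $L$. Two consecutive terms of a sequence, together with two connectors, form a $C_{2k}$.

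*Claim 4.* If $S$ is stable in $L'$, then $\Gamma_S$ has no $C_{2k}$.

*Proof:* Let $\Theta^*$ be $\Theta$ with a pendant node at each active layer, representing its centres. The connectors of a $2k$-cycle project to a closed walk in $\Theta^*$ of length at most $2k$. By the girth, their number is even. It is not zero, since $G'$ is $C_{2k}$-free.

Four or more connectors would force $k=2$ and a 4-cycle of fixed edges. No such cycle exists. Without a centre it would lie in a copy of $\Theta$, and two neighbours of a centre have no other common fixed neighbour. So there are exactly two connectors, over the same edge of $\Theta^*$, and exactly two variable edges.

Suppose the connectors meet at a centre of a $j$-active layer $l$. The variable edges are then $(ww',l)$ and $(ww'',l)$, where $w',w''$ have the same label. All variable edges in $l$ are covered by $M_j$. So these two are paired in $M_j$, and are consecutive in a sequence.

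Otherwise the variable edges are $(e,l)$ and $(e,l')$ with $ll'\in E(\Theta)$. If both layers are inner layers, the two terms belong to the same sequence, by the disjointness noted above. If $l$ is a colour, the sequence containing $(e,l')$ has an end of colour $l$ whose image is within distance one of $e$. By Theorem 2.4(ii), that end is $(e,l)$. In either case the terms are consecutive, contradicting the stability of $S$. □

Lemmas 2.1 and 2.2(i) now give the bound $2^N-1$ whenever $\Gamma\subseteq K_n$. Since $N=\Omega(m)$, the lemma follows. ∎

**Theorem 4.2.** *Let $k\ge2$ and $a>1$, and let $\xi(n)$ be either $\mathrm{xc}$ or $\mathrm{sxc}$ of $P_{C_{2k}}(K_n)$.*

*(i) $\log\xi(n)=O(n^a)$ if and only if $\mathrm{ex}(n,C_{2k})=O(n^a)$.*

*(ii) If $\mathrm{ex}(n,C_{2k})=\Theta(n^a)$, then $\xi(n)=2^{\Theta(n^a)}$.*

**Proof:** By a theorem of Ferber et al. (2020), if $\mathrm{ex}(n,C_{2k})=O(n^a)$, then there are $2^{O(n^a)}$ labelled $C_{2k}$-free graphs on $n$ nodes. This gives both upper bounds.

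For (ii), apply Lemma 4.1 to an extremal graph on $\lfloor\varepsilon n\rfloor$ nodes, with a suitable constant $A$.

For (i), suppose that $\mathrm{ex}(\nu,C_{2k})/\nu^a$ is unbounded. At each large $\nu$ where this ratio attains a new maximum, an extremal graph satisfies Lemma 4.1 with $A=1$. Taking $n=\lceil\nu/\varepsilon\rceil$ shows that $\log\xi(n)/n^a$ is unbounded. ∎

For $k=2,3,5$ one has $\mathrm{ex}(n,C_{2k})=\Theta(n^{1+1/k})$ (see Füredi and Simonovits, 2013). This gives the three exponents stated in the introduction.

## 5. Composition of polyhedra

Chordal graphs are obtained by gluing complete graphs along cliques. For them, the usual composition gives the right order of the exponent.

**Corollary 5.1.** *There is $c>0$ such that every connected chordal graph $G$ with clique number $\omega$ and a sufficiently large number $n$ of nodes satisfies*
$$2^{c(\omega^2+\log n)}\le\mathrm{sxc}(P_\Delta(G))\le\mathrm{xc}(P_\Delta(G))\le n2^{\omega^2}.$$

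**Proof:** The upper bound is the standard clique tree formulation. Give each of the at most $n$ maximal cliques a probability distribution on its triangle-free edge sets. Require neighbouring cliques in the tree to induce the same distribution on their common edges. Such distributions can be glued along the tree, and every triangle lies in a maximal clique.

For the lower bound, $P_\Delta(K_\omega)$ is a projection of $P_\Delta(G)$, so Theorem 3.3 applies when $\omega$ is large. Also $\mathrm{sxc}(P_\Delta(G))^2\ge\dim P_\Delta(G)\ge n-1$. The larger of these two bounds gives the result. ∎

Now let $G$ be the 3-sum of $G_1$ and $G_2$ along a triangle $\Delta_0=\{e_1,e_2,e_3\}$. Call an edge of $\Delta_0$ *free* in $G_i$ if it lies in no other triangle of $G_i$. In the sum treated by Bendali et al. (2002), $e_2$ is free in $G_1$ and $e_1$ is free in $G_2$. The following is the counterpart of their composition for extended formulations.

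**Lemma 5.2.** *If $e_2$ is free in $G_1$ and $e_1$ is free in $G_2$, then $\mathrm{xc}(P_\Delta(G))\le\mathrm{xc}(P_\Delta(G_1))+\mathrm{xc}(P_\Delta(G_2))+1$.*

**Proof:** We claim that $x\in P_\Delta(G)$ if and only if there are $y\in P_\Delta(G_1)$, equal to $x$ except on $e_2$, and $z\in P_\Delta(G_2)$, equal to $x$ except on $e_1$, such that
$$y(e_2)+z(e_1)+x(e_3)\ge2.\tag{6}$$
For a triangle-free set, adding the free edge on each side whenever possible gives such $y,z$.

Conversely, view $y,z$ as means of random triangle-free sets $T_1,T_2$. The events $\{e_1,e_3\}\subseteq T_1$ and $\{e_2,e_3\}\subseteq T_2$ have probabilities at most $1-y(e_2)$ and $1-z(e_1)$. By (6), these sum to at most $x(e_3)$. So $T_1,T_2$ can be coupled so that they agree on $e_3$ and the two events are disjoint. Then $(T_1\setminus\{e_2\})\cup(T_2\setminus\{e_1\})$ is triangle-free with mean $x$. ∎

In the sum left open by Bendali et al., $e_2$ is free on both sides. Each of $e_1,e_3$ lies in exactly one further triangle on each side, and each of these four triangles has an edge lying in no other triangle. We call this a 3-sum *of the second kind*. It admits no additive bound like Lemma 5.2.

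**Theorem 5.3.** *For infinitely many $m$ there is a graph $G$ with $m$ edges and $\mathrm{sxc}(P_\Delta(G))=2^{\Omega(m)}$ that arises as follows. Start from a graph whose triangle–edge incidence matrix is totally unimodular, and perform successive 3-sums of the second kind with copies of the wheel $W_5$.*

**Proof:** Take $L$ from Theorem 2.4 for a cubic expander on $N$ nodes. Replace each edge $uv$ by a path $u,p_1,p_2,p_3,v$, and add a universal node $o$. The subdivided graph is bipartite. So the triangle–edge matrix consists of the incidence matrix of a bipartite graph and an identity matrix, and is totally unimodular.

On each triangle $op_1p_2$, glue a wheel with hub $o$ and a rim of length five. These are 3-sums of the second kind with $e_2=p_1p_2$, and the result $G$ has $O(N)$ edges.

Deleting the edges $p_1p_2$ leaves $o$ joined to the subdivision $L'$ of $L$ whose paths have length seven. With the edges at $o$ as variable edges, this is a host of $L'$ satisfying Lemma 2.2(i) for $J=K_3$. Lemmas 2.1 and 2.2 give the bound. ∎

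The pieces in Theorem 5.3 are described by $O(m)$ inequalities in total. Unlike the results of Sections 3 and 4, this theorem could also be derived from the stable set bound of arXiv:2612.35578.

## 6. Final remarks

We have shown that the logarithm of the linear and semidefinite extension complexity of $P_{\mathcal H}(K_n)$ has the order of the Turán number for every finite nonempty family of non-bipartite graphs, and for $C_4$, $C_6$ and $C_{10}$. For every even cycle, the two quantities obey the same bounds of the form $O(n^a)$, $a>1$. The constants in our lower bounds are very small, and we have not tried to improve them.

Finiteness is needed in Theorem 3.3. If all odd cycles are forbidden, one obtains the bipartite subgraph polytope. This is the downward closure of the cut polytope, so it has a formulation of size $2^{O(n)}$. Its relaxation $P_\Delta(K_n)$ is therefore much harder to describe.

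We have not settled the general bipartite case, for instance $K_{3,3}$. It is natural to ask whether $\log\mathrm{xc}(P_H(K_n))=\Theta(\mathrm{ex}(n,H))$ for every graph $H$ containing a cycle.
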